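\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bpara}[1]{\par\smallskip\noindent\textbf{#1}\hspace{0.5em}}

\title{The Estimation Floor from One Chord:\\ A Short Proof for the Shared Corpus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Yan, Li and Zhu showed that a short experiment often cannot bound the
long-run value of a slowly renewed content corpus. When their curvature
signal-to-noise ratio $\C$ is at most $1$, every level-$(1-\alpha)$ confidence
interval for that value is unbounded above with probability at least
$\frac12-\alpha$. Their proof estimates a family of alternative curves
uniformly, then passes through Kullback--Leibler divergence, Pinsker's
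inequality and total variation. We give a proof that uses one chord and one
application of Cauchy--Schwarz. It shows that, for every $\C$, a finite upper
endpoint has probability at most $\sqrt{\alpha}\,e^{5\C^2/32}$, which implies
their bound. At $95\%$ coverage and $\C=1$, the guaranteed probability of an
infinite endpoint rises from $0.45$ to $0.73$. We also prove the theorem's
$N^{-1/5}$ and $N^{-1/3}$ horizon laws with explicit constants and without
likelihood asymptotics.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A recommender that changes how it explores new videos also changes the corpus
it will later serve. The corpus renews slowly, so an experiment sees only the
start of a curve whose final height is the quantity of interest.

Shen, Yan, Li and Zhu~\cite{shen} prove two theorems about this problem.
\emph{Horizon blindness} limits how much of the final height appears in $t$
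periods, and follows from a one-step induction. The \emph{estimation floor}
(their Theorem~2, restated as Theorem~3) says that a valid confidence interval
must often be unbounded until the curve's bend rises above the noise. The
second theorem carries the statistical argument, and it is the one whose proof
we simplify.

The idea is that the true curve stays close to its chord, while every rising
line is a limit of model curves whose final heights tend to infinity. A valid
procedure rarely excludes those heights when they are true. Cauchy--Schwarz
then shows that it seldom excludes them under the nearby true curve. This note
makes three contributions:
\begin{enumerate}[leftmargin=*,nosep]
\item \textbf{An elementary proof.} The argument takes two displayed
inequalities. It needs no auxiliary function, no estimate uniform over
alternatives, and no comparison between divergences (\S\ref{sec:floor}).
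\item \textbf{A stronger conclusion.} Under the same hypotheses, it gives a
bound for every $\C$, and that bound tends to zero with $\alpha$
(Theorem~\ref{thm:floor}(i)).
\item \textbf{Explicit horizon laws.} Both sample-size exponents follow from
finite-sample inequalities (Theorem~\ref{thm:floor}(ii)--(iii)).
\end{enumerate}

\section{Related Work}
\label{sec:related}

\bpara{The Existing Proof.}
The only earlier proof we know is in~\cite[Appendix~A.2]{shen}. It holds the
initial slope fixed and sends the amplitude to infinity. A derivative bound
for $(1-e^{-x})/x$ controls all these alternatives at once, and Pinsker's
inequality transfers coverage to the true law. A comment after that proof
substitutes the exact Gaussian total variation and reaches $\C\approx1.35$. The
same comment observes, without computing the gain, that refitting the level
and slope would bring the alternatives closer. We keep the passage to infinite
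amplitude. Our chord is one explicit way to refit the slope.

\bpara{Unbounded Confidence Sets.}
Forcing a confidence set to be unbounded by approaching a degenerate law is
the method of Gleser and Hwang~\cite{gleser} and Dufour~\cite{dufour}.
Bertanha and Moreira~\cite{bertanha} give a unified account. Here the
degenerate laws are those with a straight-line mean.

\bpara{Change of Measure.}
Applying Cauchy--Schwarz to a likelihood ratio is classical. It underlies the
Hammersley--Chapman--Robbins bound~\cite{hammersley,chapman} and the
constrained risk inequalities of Brown and Low~\cite{brown} and Duchi and
Ruan~\cite{duchi}. Alternatives obtained by straightening a curve are familiar
from convex regression~\cite{cai}. Our contribution is the observation that
these two devices suffice for the estimation floor. The proofs below invoke
no result from the cited papers.

\section{The Corpus and Its Observation}
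\label{sec:model}

Both models in this section come from~\cite{shen}. We shorten their
$\Delta_\infty$ and $\sigma_{\mathrm{eff}}$ to $\Delta$ and $\sigma$.

\subsection{The Stock}

\bpara{Dynamics.}
The corpus obeys $K_{t+1}=(1-\omega)K_t+I_t$, with turnover $\omega\in(0,1)$
and inflow $I_t$. It starts at the equilibrium $K_0=I^*/\omega$. Exploration is
switched off at time $0$, after which the inflow tends to $I_\infty<I^*$. The
new equilibrium is $K_\infty=I_\infty/\omega$, and the fraction of the change
expressed by time $t$ is $F(t)=(K_0-K_t)/(K_0-K_\infty)$.

\bpara{Consumption.}
Consumption is $E^*=\eta K_0+e_{\mathrm{on}}$ before the switch and
$E_t=\eta K_t+e_{\mathrm{off}}$ for $t\ge1$. Set
$\Delta_{\mathrm{direct}}=e_{\mathrm{on}}-e_{\mathrm{off}}$ and
$\Delta_{\mathrm{corpus}}=\eta(K_0-K_\infty)$.

\subsection{The Experiment}

\bpara{Observations.}
With $N$ users per arm, the experimenter records
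\begin{equation}
y_t=m(t)+\varepsilon_t,\qquad m(t)=c+\Delta\,(1-e^{-\omega t}),
\qquad t=1,\dots,T.
\label{eq:model}
\end{equation}
The errors are independent $N(0,s^2)$ with $s^2=2\sigma^2/N$. The level $c$,
amplitude $\Delta>0$ and rate $\omega>0$ are unknown. We write $P$ for the true
law and identify a curve $f$ with the vector $(f(1),\dots,f(T))$, whose
Euclidean norm is $\|f\|$.

\bpara{Curvature.}
The curvature signal-to-noise ratio is
\[
\C=\frac{\Delta\omega^2\sqrt{S_4}}{2s},\qquad S_4=\sum_{t=1}^T t^4 .
\]
Comparing the sum with an integral gives $T^5\le 5S_4\le(T+1)^5$.

\begin{definition}[Valid upper endpoint]
\label{def:valid}
An extended-real statistic $U$ is \emph{valid} if, for all $M,r>0$, the event
$\{U<M\}$ has probability at most $\alpha$ when the data have level $c$,
amplitude $M$ and rate $r$.
\end{definition}

The upper endpoint of any confidence procedure with uniform coverage
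$1-\alpha$ is valid. The definition asks for coverage only at the true level,
so the floor holds even when $c$ is known. For a randomized procedure, read
each integral over $\{U<M\}$ below as weighted by the conditional probability
of that event given $y$.

\section{Horizon and Estimability}
\label{sec:theory}

\subsection{What a Short Window Expresses}

We first record the noiseless bound, so that both theorems of~\cite{shen} are
proved here. The argument is essentially theirs, and we claim no saving on it.

\begin{theorem}[Horizon blindness~\cite{shen}]
\label{thm:horizon}
For $t\ge1$ we have
$E^*-E_t=\Delta_{\mathrm{direct}}+\Delta_{\mathrm{corpus}}F(t)$. If the inflow
never falls below $I_\infty$, then $F(t)\le1-(1-\omega)^t\le\omega t$.
\end{theorem}

\begin{proof}
The decomposition follows from the definitions. The recursion gives
$K_0-K_{t+1}=(1-\omega)(K_0-K_t)+(I^*-I_t)$, and
$I^*-I_t\le\omega(K_0-K_\infty)$. Thus $F(t+1)\le(1-\omega)F(t)+\omega$ with
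$F(0)=0$, so $F(t)\le\sum_{k=0}^{t-1}\omega(1-\omega)^k$. This sum equals
$1-(1-\omega)^t$, and each of its terms is at most $\omega$.
\end{proof}

\subsection{What a Confidence Interval Can Exclude}
\label{sec:floor}

Part (i) of the next theorem strengthens the probability bound of~\cite{shen}.
Parts (ii) and (iii) are its two sample-size laws in finite-sample form.

\begin{theorem}[Estimation floor]
\label{thm:floor}
In model~\eqref{eq:model}, the following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Every valid upper endpoint satisfies
\[
P(U<\infty)\le\sqrt{\alpha}\;e^{5\C^2/32}.
\]
In particular, $\C\le1$ implies $P(U=\infty)\ge\frac12-\alpha$.

\item Let $T_*=\bigl(40\sigma^2/(\Delta^2\omega^4N)\bigr)^{1/5}$. Then
$\C\le1$ for $T\le T_*-1$ and $\C>1$ for $T>T_*$. The crossing therefore moves
as $N^{-1/5}$.

\item Let $T_\dagger=\bigl(32\sigma^2/(\Delta^2\omega^2N)\bigr)^{1/3}$ and
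$T\ge2$. Suppose independent auxiliary data give $\hat\omega>0$ with
$\mathbb E(\omega/\hat\omega-1)^2\le\rho^2$. If $\hat\beta$ is the
least-squares slope of $y_t$ on $t$, fitted with an intercept, then
$\hat\beta/\hat\omega$ estimates $\Delta$ with root-mean-square relative error
at most
\[
\rho+(1+\rho)\bigl[\omega T+(T_\dagger/T)^{3/2}\bigr].
\]
Conversely, even when $\omega$ is known and validity is required only at that
rate, $P(U<2\Delta)\le\sqrt{\alpha}\,e^{8(T/T_\dagger)^3}$. In the early regime
$\omega T\ll1$, the required horizon therefore moves as $N^{-1/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Let $\ell(t)=c+bt$ be the chord of $m$ over $[0,T]$. Its slope $b$ is positive.
Since $|m''|\le\Delta\omega^2$, we have $|m-\ell|\le\Delta\omega^2T^2/8$ on
$[0,T]$. (Both functions $\pm(m-\ell)-\frac12\Delta\omega^2t(T-t)$ are convex
and vanish at $0$ and $T$, so they are nonpositive in between.) With
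$T^5\le5S_4$, this gives
\begin{equation}
\|m-\ell\|^2\le\frac{\Delta^2\omega^4T^5}{64}\le\frac5{16}\,\C^2s^2 .
\label{eq:chord}
\end{equation}

The model curve $m_M(t)=c+M(1-e^{-bt/M})$ has amplitude $M$ and tends to
$\ell(t)$ as $M\to\infty$. Let $p$ and $q$ be the densities of $y$ under $m$
and $m_M$. Completing the square shows that $p^2/q$ is $e^{\|m-m_M\|^2/s^2}$
times the $N(2m-m_M,\,s^2I)$ density. By Cauchy--Schwarz and validity,
\begin{equation}
P(U<M)^2\le\int_{\{U<M\}}q\;\cdot\int\frac{p^2}{q}
\le\alpha\,e^{\|m-m_M\|^2/s^2}.
\label{eq:cs}
\end{equation}
Letting $M\to\infty$ and using~\eqref{eq:chord} gives
$P(U<\infty)^2\le\alpha e^{5\C^2/16}$. For $\C\le1$, this is at most
$2\alpha\le(\frac12+\alpha)^2$.
\end{proof}

Part (ii) rearranges the definition of $\C$. Part (iii) uses the variance of a
regression slope and one more application of~\eqref{eq:cs}. Both are proved in
Appendix~\ref{app:laws}.

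\subsection{What the Chord Saves}
\label{sec:compare}

The alternatives in~\cite{shen} converge to the tangent of $m$ at zero, and
their squared distance from $m$ is bounded by $\C^2s^2$. At $\C=1$, inserting
that bound into~\eqref{eq:cs} gives only $P(U<\infty)\le\sqrt{e\alpha}$. This
misses the theorem for some levels, such as $\alpha=\frac14$. The chord gains
the factor $\frac5{16}$, after which Cauchy--Schwarz suffices at every level.

Taking the limit inside~\eqref{eq:cs} brings a second saving. Only the distance
to the limiting line matters, so the curves $m_M$ are never estimated.
Table~\ref{tab:compare} lists the differences.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the two proofs of the estimation floor.}
\label{tab:compare}
\begin{tabular}{@{}p{0.21\textwidth}p{0.41\textwidth}p{0.31\textwidth}@{}}
\toprule
Step & Shen et al.~\cite{shen} & This note\\
\midrule
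Distance of means & Derivative bound for $(1-e^{-x})/x$, then an estimate
uniform in $M$ & Interpolation error of one chord\\
\addlinespace
Transfer of coverage & Kullback--Leibler divergence, Pinsker and total
variation, or the exact Gaussian total variation & Cauchy--Schwarz and a
completed square\\
\addlinespace
$N^{-1/3}$ law & Leading-order information and the delta method & Variance of
a slope\\
\addlinespace
Range for $\frac12-\alpha$ & $\C\le1$, or about $1.35$ with the exact formula
& $\C\le\sqrt{(16\ln2)/5}\approx1.49$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Other response shapes]
Part (i) also holds for $m(t)=c+\Delta G(\omega t)$ whenever
$G\in C^2[0,\infty)$ is increasing, with $G(0)=0$, $G'(0)>0$ and $|G''|\le1$.
Give $m_M$ the rate $b/(MG'(0))$. The rest of the proof is unchanged.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\bpara{Implications for Practice.}
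At $\alpha=0.05$, Theorem~\ref{thm:floor}(i) yields the $\frac12-\alpha$
conclusion for all $\C\le2.4$. Shen et al.\ place their three-week probe at
$\C\approx2$, beyond the range their proof certifies, and study that case by
simulation. Within model~\eqref{eq:model}, our bound shows that any $95\%$
procedure at $\C=2$ returns a finite upper endpoint with probability below
$0.42$.

\bpara{Limitations.}
The constants were chosen for a short proof and are not optimal. As $\C\to0$,
our bound tends to $\sqrt\alpha$, whereas a total-variation argument gives the
better limit $\alpha$. The results concern the stated models and do not test
whether a platform follows them.

\section{Conclusion}

The estimation floor holds because a slowly bending curve is close to its
chord, and the chord is a limit of curves with arbitrarily large amplitude.
One application of Cauchy--Schwarz turns this into the theorem of Shen et al.,
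with a stronger probability bound over a wider range of curvature.

\appendix

\section{Supporting Proofs for the Horizon Laws}
\label{app:laws}

\begin{proof}[Proof of Theorem~\ref{thm:floor}(ii)]
Substituting $s^2=2\sigma^2/N$ gives $\C^2=5S_4/T_*^5$. Now apply
$T^5\le5S_4\le(T+1)^5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}(iii)]
Put $X=\hat\beta/(\Delta\omega)$ and $R=\omega/\hat\omega$. The least-squares
slope is the average of the quotients $(y_j-y_i)/(j-i)$ over $i<j$, with
weights proportional to $(j-i)^2$. By the mean value theorem, each quotient has
expectation $m'(u)=\Delta\omega e^{-\omega u}$ for some $u\in[1,T]$. Hence
$|\mathbb EX-1|\le1-e^{-\omega T}\le\omega T$. For $T\ge2$,
\[
\operatorname{Var}X=\frac{12s^2}{\Delta^2\omega^2(T^3-T)}
\le\frac{16s^2}{\Delta^2\omega^2T^3}=(T_\dagger/T)^3 .
\]
So $\|X-1\|_{L^2}\le\omega T+(T_\dagger/T)^{3/2}$. The relative error of
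$\hat\beta/\hat\omega$ is $RX-1=(R-1)+R(X-1)$. By independence and the triangle
inequality, its $L^2$ norm is at most $\rho+(1+\rho)\|X-1\|_{L^2}$, which gives
the stated bound.

For the converse, inequality~\eqref{eq:cs} used only that $U$ is valid at a
model curve of amplitude $M$. Apply it to the curve $\tilde m$ with level $c$,
amplitude $2\Delta$ and the true rate $\omega$. Since
$0\le\tilde m(t)-m(t)\le\Delta\omega T$ for $1\le t\le T$,
\[
\|m-\tilde m\|^2/s^2\le\Delta^2\omega^2T^3/s^2=16\,(T/T_\dagger)^3 .
\]
Taking square roots in~\eqref{eq:cs} completes the proof.
\end{proof}

\end{document}
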